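# Learning curves of AdaBoost:F with hypothesis selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe's boosting algorithm AdaBoost:F, later called MadaBoost, is guaranteed to be accurate at *some* round, which a stopping test has to detect. We study its error at rounds fixed in advance. Suppose that each weak hypothesis has a known advantage between $\gamma$ and $0.49$, and that this advantage is at least $1-\sigma$ times the best in the class. Then the error after $T$ rounds is $O((\gamma^2T)^{-(1-\sigma)/2})$, and it is $O((\gamma^2T)^{-(1-\sigma)})$ if the class is closed under negation. Both exponents are optimal in the limit of small $\gamma$, for classes whose size may grow with $T$. In the same sense we determine the error attainable with $k$ scheduled tests. The lower bounds come from one construction: for small $\gamma$, every slowly varying function that satisfies two averaging inequalities is, after a start-up period and up to constant factors, the error curve of a run. In particular, the error can *rise* by a factor of nearly $\sqrt{\gamma^2T}$ although the unique best hypothesis is selected in every round.

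## 1 Introduction

A common way to use a boosting algorithm is to choose a number of rounds, run the algorithm, and keep the last hypothesis. For **AdaBoost** this is safe, because its exponentially small error bound holds at every round [FS97].

Watanabe [Wat99] made **AdaBoost** suitable for filtering by never letting the weight of an instance exceed its initial weight. He combined the resulting algorithm, **AdaBoost:F**, with a weak learner, **AdaSelect**, which finds a hypothesis whose advantage is at least $1-\sigma$ times the best in a class $H$. His guarantee has a different form from that of **AdaBoost**. If all advantages are at least $\gamma$, then the error is below $\epsilon$ at *some* round among the first $O(1/(\gamma^2\epsilon))$. He suggested that a finer analysis might give $O(\gamma^{-2}\ln(1/\epsilon))$ rounds. He also fixed $\sigma=1/2$, since $\sigma$ affects only the constants in his bound.

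In this paper we ask what happens at the other rounds. It turns out that the *learning curve*, that is, the error as a function of the round, can go down and come back up. What limits such a relapse is the accuracy of the hypothesis selection, so $\sigma$ enters the exponent.

The table gives the worst-case errors when the booster knows the advantages exactly and they lie in $[\gamma,0.49]$. We write $\tau=\gamma^2T$.

| | at round $T$ | at the best of $T$ rounds |
|---|---|---|
| arbitrary $H$ | $\tau^{-(1-\sigma)/2}$ | $\tau^{-1}$ |
| $H$ closed under negation | $\tau^{-(1-\sigma)}$ | $\tau^{-(3-\sigma)/2}$ |

Each entry is an upper bound up to a constant factor. For every $\delta>0$ and all sufficiently small $\gamma$, each is attained within a factor $O(\tau^\delta)$ on an instance depending on $T$. Theorems 1 and 3 give the whole range between the two columns, in terms of the number of scheduled stopping tests. They also cover a booster that underestimates the advantages, as Watanabe's does. Letting $\sigma$ approach 1 shows that, with a general weak learner and no stopping test, no polynomial number of rounds suffices.

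Our main construction, Theorem 2, prescribes the whole learning curve. Convexity forces the total weight of the instances to satisfy an averaging inequality, and a second one if $H$ is closed under negation. We show that a slowly varying function that satisfies such inequalities with a little slack does occur as a learning curve.

Let us compare this with earlier work. The round bounds for MadaBoost [DW00] and FilterBoost [BS07] also rely on stopping at a good round. Naghibi and Pfister [NP14] analyze a variant with different step sizes. Telgarsky's analysis of logistic boosting [Tel13] returns the iterate with the smallest error, and he remarks that this may be unnecessary. On a fixed weakly learnable sample, logistic boosting converges geometrically, but with constants that depend on the sample [Tel12]. We know of no earlier tight bounds for **AdaBoost:F** at a prescribed round. Other boosters with bounded weights need only logarithmically many rounds [Fre95, BHK09], so our lower bounds concern this particular weighting rule.

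We borrow several ideas. Our potential is a continuous version of the auxiliary weight $\widetilde W_t$ of [Wat99]. Claim 3 adapts an argument from greedy approximation [DT96, Tem12], where a product of weakness and step parameters already appears in the exponent; see also [ZY05]. Comparing one iterate with another, as in Claim 2, is familiar from last-iterate bounds for gradient descent [SZ13]. Lower bounds for matching pursuit [LT03, KS23] also design a run first and then check that no other element of the dictionary is preferable. The use of maximal functions in Section 4 comes from the theory of weights [CR80, Saw86].

### Basic Notations

Let $D$ be a distribution on a finite domain $X$, let $f_*:X\to\{0,1\}$ be the target, and let $H$ be a finite class of Boolean hypotheses. We call $H$ *symmetric* if it is closed under negation. Put $\mathrm{cons}(h,x)=1$ if $h(x)=f_*(x)$, and $\mathrm{cons}(h,x)=-1$ otherwise. The *advantage* of $h$ under a distribution $D'$ is

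$$\mathrm{adv}_{D'}(h)\stackrel{\rm def}{=}\tfrac12\,\mathbf E_{x:D'}[\mathrm{cons}(h,x)].$$

We write $z^+=\max(z,0)$, $z^-=\max(-z,0)$, and $\ln^+z=\ln\max(z,1)$.

Throughout, $0\le\sigma<1$ and $0<\nu\le1$ are fixed, and constants in $O(\cdot)$ may depend on them. We put

$$\kappa\stackrel{\rm def}{=}1-\nu/2,\qquad \theta\stackrel{\rm def}{=}(1-\sigma)\kappa .$$

To treat both kinds of classes together, we let $\alpha=0$ in statements about arbitrary classes and $\alpha=\theta$ in statements about symmetric classes.

## 2 Boosting with Hypothesis Selection

We first recall **AdaBoost:F**. In round $t$ it obtains $h_t\in H$ with advantage $\gamma_t$ under a distribution $D_t$, together with an estimate $\hat\gamma_t$ of $\gamma_t$. It gives $h_t$ the vote $\eta_t=\mathrm{artanh}(2\hat\gamma_t)$, which is $\ln(1/\beta_t)$ in [Wat99]. The *margin* of an instance and the weight function are

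$$z_t(x)=\sum_{i\le t}\eta_i\,\mathrm{cons}(h_i,x),\qquad w(z)=\min(1,e^{-z}).$$

The total weight and the next distribution are

$$W_t=\mathbf E_D[w(z_t)],\qquad D_{t+1}(x)=D(x)\,w(z_t(x))/W_t .$$

Let $\rho_t$ be the error under $D$ of the weighted majority vote of $h_1,\dots,h_t$, with ties resolved in favor of the label 1. Then $\rho_t\le W_t$. The stopping test checks whether $W_t<\epsilon$. We let the algorithm continue for $T$ rounds and study these quantities.

A *$\gamma$-run* is an execution in which, for every $t$,

$$\gamma_t\ge(1-\sigma)\max_{h\in H}\mathrm{adv}_{D_t}(h)
\qquad\text{and}\qquad
\nu\gamma\le\hat\gamma_t\le\min(\nu\gamma_t,\,0.49).$$

The advantages may vary from round to round.

This covers the combined algorithm of [Wat99], with $\sigma=1/2$ and $\nu=1$. Suppose that **AdaSelect** stops with empirical advantage $a$. With high probability all empirical advantages are then within $a/3$ of the true ones. Its estimate $\hat\gamma_t=2a/3$ is therefore at most $\min(\gamma_t,1/3)$ and at least half of the best advantage.

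**Theorem 1.** Let $\tau=\gamma^2T$, let $1\le k\le\tau$ be an integer, and put $p=\lfloor T/(2k)\rfloor$. In every $\gamma$-run,

$$\min_{0\le j<k}W_{T-jp}=O\big(\tau^{-\alpha-\theta}\,k^{-(1-\theta)}\big).$$

In particular, $\rho_T=O(\tau^{-\alpha-\theta})$.

**Proof.** Let $\phi(z)=e^{-z}$ for $z\ge0$ and $\phi(z)=1-z$ for $z\le0$. This function is convex, and $\phi'=-w$. Put $\Phi_t=\mathbf E_D[\phi(z_t)]$ and $\Delta_t=\Phi_{t-1}-\Phi_t$. Note that $\Phi_0=1$ and $2\nu\gamma\le\eta_t\le3$.

Call an instance *deep* in round $t$ if $z_{t-1}\le-3$, and let $\mu_t$ be the probability of the deep instances under $D_t$. Put $r^*_t=2\max_h\mathrm{adv}_{D_t}(h)$ and $\lambda_t=\min(r_t^*,\mu_t)$.

**Claim 1.** We have $\Delta_t>0$, and for all $\ell,a\ge0$,

$$(\lambda_t\ell+a)\,W_{t-1}\le\frac{\Delta_t}{\theta\eta_t}\Big(\ell+\frac{4a}\gamma\Big).$$

*Proof.* Write $\eta=\eta_t$ and $r=2\gamma_t$, so that $\tanh\eta\le\nu r\le r$. Since $\ln w$ is 1-Lipschitz, for $\xi=\pm1$ we have

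$$\phi(z)-\phi(z+\eta\xi)\ge w(z)(1-e^{-\eta\xi}).$$

For a deep instance the left side equals $\eta\xi$, which exceeds the right side by at least $e^{-\eta}-1+\eta$. Hence

$$\frac{\Delta_t}{W_{t-1}}\ge J(\mu_t),\quad\text{where}\quad
J(\mu)=r\sinh\eta-\cosh\eta+1+\mu(e^{-\eta}-1+\eta).\tag{1}$$

First, $J(0)\ge\frac12r\tanh\eta$. Indeed, the difference of the two sides increases with $r$, and at $r=\tanh\eta$ the inequality reads $1-\sqrt{1-r^2}\ge r^2/2$. Since $r\ge2\gamma$ and $\tanh\eta\ge\eta/4$, we get $W_{t-1}\le4\Delta_t/(\gamma\eta)$.

Second, $1-r\le1-\tanh\eta\le1/\cosh\eta$ and $\cosh\eta-1\le\frac12\eta\sinh\eta$. Thus

$$J(r)=r\eta-(1-r)(\cosh\eta-1)\ge r\eta-\tfrac12\eta\tanh\eta\ge\kappa r\eta .$$

The function $J$ is affine and nondecreasing, with $J(0)\ge0$. So $J(\mu_t)\ge\kappa\eta\min(r,\mu_t)\ge\theta\eta\lambda_t$, which gives $\lambda_tW_{t-1}\le\Delta_t/(\theta\eta)$. The claim follows by combining the two bounds. □

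**Claim 2.** For $s<t$,

$$W_t\le\frac{2(\Phi_s-\Phi_t)}{(1+\nu\gamma^2(t-s)/9)^\theta-1}.$$

*Proof.* For $s\le i\le t$, put $V_i=\Phi_i-\mathbf E_D[\phi(z_t+1)]$ and $\ell_i=\eta_{i+1}+\dots+\eta_t$. Then $V_i\ge V_t\ge(1-1/e)W_t\ge W_t/2$.

Let $i<t$. The hypotheses $h_{i+1},\dots,h_t$ were all available in round $i+1$. So convexity gives

$$V_i\le\mathbf E_D[w(z_i)(z_t+1-z_i)]\le(r^*_{i+1}\ell_i+1)W_i .$$

Also, a deep instance contributes at most $\ell_i+1$ to $V_i$, and any other instance contributes at most $\phi(z_i)\le4w(z_i)$. Thus $V_i\le(\mu_{i+1}\ell_i+4)W_i$. Together these give $V_i\le(\lambda_{i+1}\ell_i+4)W_i$. Since $\Delta_{i+1}=V_i-V_{i+1}$, Claim 1 yields

$$V_{i+1}\le V_i\exp\Big(-\frac{\theta\eta_{i+1}}{\ell_i+16/\gamma}\Big).$$

As $\eta_{i+1}\le3\le2/\gamma$, we have

$$\sum_{i=s}^{t-1}\frac{\eta_{i+1}}{\ell_i+16/\gamma}\ge\int_0^{\ell_s}\frac{d\ell}{\ell+18/\gamma}\ge\ln\Big(1+\frac{\nu\gamma^2(t-s)}9\Big).$$

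The claim now follows from $V_s=V_t+\Phi_s-\Phi_t$. □

**Claim 3.** If $H$ is symmetric, then $\Phi_t=O((1+\gamma^2t)^{-\theta})$.

*Proof.* Put $L_t=\eta_1+\dots+\eta_t$ and $q_t=1+\gamma L_t$. We have $\Phi_t=W_t+\mathbf E_D[z_t^-]$ and $\mathbf E_D[z_t^-]\le(\mu_{t+1}L_t+3)W_t$.

For any $a\ge0$ we have $z^-=-zw(z)+z^+w(z)$ and $z^+w(z)\le aw(z)+e^{-a}$. Since the negations of $h_1,\dots,h_t$ belong to $H$, it follows that

$$\Phi_t\le(r^*_{t+1}L_t+1+a)W_t+e^{-a}.\tag{2}$$

Take $a=2\ln q_t$. The two bounds give $\Phi_t-q_t^{-2}\le(\lambda_{t+1}L_t+4+a)W_t$. Write $q=q_t$, $b=16+8\ln q$, and $j=q_{t+1}-q_t=\gamma\eta_{t+1}$. By Claim 1,

$$\Delta_{t+1}\ge\frac{\theta j(\Phi_t-q^{-2})}{q+b}\ge\Big(\frac{\theta j}q-\frac{jb}{q^2}\Big)\Phi_t-\frac j{q^3}.$$

Let $P_t=q_t^\theta\Phi_t$. Since $(1+j/q)^\theta\le1+\theta j/q$ and $\Phi_{t+1}\le\Phi_t$, we have $P_{t+1}\le q^\theta(\Phi_{t+1}+\theta j\Phi_t/q)$. Therefore

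$$1+P_{t+1}\le(1+P_t)(1+jb/q^2).$$

The sum of $jb/q^2$ over all rounds is $O(1)$, because $j\le3/2$ and $\int_1^\infty(16+8\ln q)q^{-2}dq$ converges. Hence $P_t=O(1)$. Finally, $q_t\ge1+2\nu\gamma^2t$. □

We can now finish the proof. We have $\gamma^2p\ge\tau/(4k)\ge1/4$. So Claim 2 gives $W_t=O((\tau/k)^{-\theta})(\Phi_{t-p}-\Phi_t)$. Summing over $t=T,T-p,\dots,T-(k-1)p$, we obtain

$$k\min_jW_{T-jp}=O((\tau/k)^{-\theta})\,\Phi_{T-kp}.$$

The last factor is at most 1. For symmetric $H$ it is $O(\tau^{-\theta})$ by Claim 3, since $T-kp\ge T/2$. □

## 3 Prescribing the Learning Curve

Call a $\gamma$-run *steady* if $\gamma_t=\gamma$ and $\hat\gamma_t=\nu\gamma$ for all $t$. From now on, put

$$r=2\gamma,\qquad\eta=\mathrm{artanh}(\nu r),\qquad d=r\eta,\qquad y_t=td .$$

Thus $y_t=\Theta(\gamma^2t)$ is a rescaled time.

Let us see which restrictions a steady run obeys when $\gamma$ is small. By (1), $\Delta_{i+1}\ge(1-O(\gamma^2))\kappa dW_i$. By convexity, $\Phi_s-\Phi_t\le(t-s)dW_s/(1-\sigma)$. Hence

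$$\sum_{i=s}^{t-1}W_i\le\frac{1+O(\gamma^2)}\theta\,(t-s)\,W_s .$$

For symmetric $H$, inequality (2) with $a=\ln(1/W_s)$ also gives

$$\sum_{i=s}^{T-1}W_i\le\frac{1+O(\gamma^2)}\theta\Big(s+\frac{2+\ln(1/W_s)}d\Big)W_s .$$

The next theorem is a converse for slowly varying curves.

**Theorem 2.** Fix $1\le A<1/\theta$ and $B>0$. Let $u>0$ be sufficiently small, and put $Y_0=u^{-2}$. Let $0<\gamma\le u^3/2$, and let $T$ satisfy $Y\stackrel{\rm def}{=}y_T\ge Y_0+1$. Suppose that $\psi:[Y_0,Y]\to(0,\infty)$ has $\psi(Y_0)=1$, that $\ln\psi$ is $u$-Lipschitz, and that for all $Y_0\le y\le y'\le Y$,

$$\text{(A)}\quad\int_y^{y'}\psi\le A\,(y'-y)\,\psi(y),\qquad\qquad
\text{(B)}\quad\int_y^Y\psi\le B\,y\,\psi(y).$$

Extend $\psi$ by the value 1 on $[0,Y_0]$. Then there are $X$, $D$, $f_*$, a class $H$ of size $O(T)$, and a steady $\gamma$-run of $T$ rounds with the following properties.

1. Under every distribution on $X$, some hypothesis in $H$ has advantage at least $\gamma/2$.
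2. If $y_t\ge Y_0$, then $W_t=(1+O(u))\,e^{-\kappa Y_0}\psi(y_t)$.
3. For all $t\le T$, we have $\rho_t\ge\frac1{16}u^2e^{-\kappa Y_0}\psi(y_t)$.

If $B<1/\theta$, then $H$ can be taken symmetric. If $\sigma=0$, then $h_t$ is the unique best hypothesis in every round.

**Remark.** In this section, the bound on $u$ and the constants in $O(\cdot)$ depend only on $\sigma,\nu,A,B$. They do not depend on $\gamma$, $T$, or $\psi$.

**Intuitive Justification.** A misclassified instance has the same weight however negative its margin is. So a light set of such instances can store a large potential without being noticed. It releases this potential whenever a hypothesis is correct on it. We use such *reservoirs* of geometrically increasing masses, and we move potential between them so that it is released at the rate $\psi$.

Almost all the weight lies on a *background*. After the start-up period its margins mostly oscillate. The oscillation gives advantage $\nu\gamma/2$ to the current hypothesis only, and the reservoirs supply the remaining $\kappa\gamma$. Condition (A) lets us move the potential so that no later hypothesis gets much more than $A\kappa\gamma<\gamma/(1-\sigma)$. Condition (B) does the same for the negations. □ **End Justification.**

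**Proof.** Define

$$N(y)=\psi(y)e^{\kappa(Y_0-y)^+},\qquad\psi_s=\psi(y_s),\qquad N_s=N(y_s),\qquad\mathcal E_s=u\psi_s+u^3N_s .$$

The background will have weight about $N_s/\kappa$, and $\mathcal E_s\le2uN_s$ will be the size of our error terms.

The Lipschitz condition and (B) give $\max\psi\le e\int_{Y_0}^Y\psi\le eBY_0$. The function $e^{\kappa y}N(y)$ is nondecreasing, so $N(y)\ge e^{\kappa Y_0-y}$. Therefore

$$e^{-y_s}\max\psi=O(u^3N_s).\tag{3}$$

*The domain and the class.* Let $q=\lceil2/\gamma\rceil$, and choose an integer $p$ with $\frac12+\frac\gamma2\le p/q<\frac12+\gamma$. Let

$$X=\{\pm1\}^T\times\mathbb Z_q\times\{0,1\}.$$

The last coordinate is the label $f_*$. For an instance $x$ with first two coordinates $\xi$ and $\ell$, define $h_t$ by $\mathrm{cons}(h_t,x)=\xi_t$. For each $a\in\mathbb Z_q$, add an auxiliary hypothesis that is correct exactly when $\ell-a\in\{1,\dots,p\}$. Every instance is classified correctly by $p$ of these $q$ hypotheses, which proves property 1.

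Under $D$ the three coordinates are independent, and the last two are uniform. Put $K_s=\xi_1+\dots+\xi_s$, and define $D_{s+1}$ from the margins $\eta K_s$. Every auxiliary hypothesis then has advantage in $[\gamma/2,\gamma)$ under every $D_t$.

It remains to choose the law of $\xi$. It is a mixture of a background of mass $m_0$ and reservoirs of masses $m_1,\dots,m_n$. We normalize the masses at the end.

*The reservoirs.* Let $\Psi(y)=\int_y^Y\psi$. For $g\ge0$ and $y\ge Y_0$, define

$$R(g,y)=\min\Big\{Bgy,\ \min_{y\le y'\le Y}\big(\Psi(y')+Ag(y'-y)\big)\Big\}.$$

For $y\le Y_0$, put $R(g,y)=R(g,Y_0)\min\{1,\,y/(Y_0-1/u)\}$. This will be the potential held at time $y$ by the reservoirs up to level $g$. It has the following properties.

- (R1) $R(0,y)=0$, and $R$ is nondecreasing in $g$.
- (R2) For $g\ge\psi(y)$, the value $R(g,y)$ does not depend on $g$. It equals $\Psi(y)$ if $y\ge Y_0$.
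- (R3) As a function of $y$, $R$ has slopes in $[0,Bg/(1-u)]$ before $Y_0$ and in $[-Ag,Bg]$ after $Y_0$.

Property (R1) is clear, and (R2) restates (A) and (B). For (R3), let $I(y)$ be the inner minimum and let $a>0$. A minimizer for $y+a$ is feasible for $y$, so $I(y)\le I(y+a)+Aga$. If $y'$ is a minimizer for $y$, then $\max(y',y+a)$ is feasible for $y+a$, so $I(y+a)\le I(y)$. The bound before $Y_0$ follows from $R(g,Y_0)\le BgY_0$.

Let $g_0=0$ and $g_i=e^{u(i-1)}\min\psi$ for $1\le i\le n$, where $n$ is the least index with $g_n\ge\max\psi$. Reservoir $i$ has mass $m_i=u^2g_i$, and its mean margin will follow the path

$$Z_i(y)=-\frac{R(g_i,y)-R(g_{i-1},y)}{m_i}+\min\Big\{y,\ \frac1u\ln^+\frac{g_{i-1}}{\psi(y)}\Big\}.\tag{4}$$

The first term vanishes if $g_{i-1}\ge\psi(y)$, and the second vanishes if $g_{i-1}\le\psi(y)$. The first is $O(u^{-2})$-Lipschitz, the second is 1-Lipschitz, and $Z_i(0)=0$.

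To realize this path with Boolean hypotheses, put $\bar K_t=Z_i(y_t)/\eta$. Its increments have absolute value $O(ru^{-2})\le1$. With $U$ uniform on $[0,1)$, let

$$K_t=2\lfloor(\bar K_t+t)/2+U\rfloor-t .$$

Then $K_0=0$, the increments $\xi_t$ are $\pm1$, $\mathbf E[K_t]=\bar K_t$, and $|K_t-\bar K_t|<2$. We write $\mathbf E_i$ for expectation under this law.

Let $a_t\in[0,1]$ be the fraction of the interval $[y_{t-1},y_t]$ that lies after $Y_0$.

**Claim 4.** For $0\le s\le T$, the weight of the reservoirs is $\sum_{i=1}^nm_i\mathbf E_i[w(\eta K_s)]=O(\mathcal E_s)$. For $1\le t\le T$, the quantity

$$F(s,t)=\frac1r\sum_{i=1}^nm_i\mathbf E_i[w(\eta K_s)\xi_t]$$

satisfies

$$-B\psi_s-O(\mathcal E_s)\le F(s,t)\le a_tA\psi_s+O(\mathcal E_s).$$

If $t=s+1$, then $F(s,t)=a_t\psi_s+O(\mathcal E_s)$.

*Proof.* Put $\omega_i=w(Z_i(y_s))$ and $\omega_{n+1}=0$. By (4), $\omega_i$ is nonincreasing in $i$. Let $j\le n$ be the largest index with $g_{j-1}\le\psi_s$. Then $\psi_s\le g_j\le e^u\psi_s$. We have $\omega_i=1$ for $i\le j$, and $\omega_i\le e^{-y_s}+e^{-(i-1-j)}$ for $i>j$. Summing geometric series and using (3), we get

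$$\sum_im_i\omega_i=O(\mathcal E_s),\qquad\sum_i\omega_i(g_i-g_{i-1})=\psi_s+O(\mathcal E_s).\tag{5}$$

On reservoir $i$ we always have $w(\eta K_s)=\omega_i(1+O(r))$. This gives the first assertion.

Let $S_i=(R(g_i,y_{t-1})-R(g_i,y_t))/d$. By (4), $m_i\mathbf E_i[\xi_t]/r=S_i-S_{i-1}+O(m_i)$. Hence

$$F(s,t)=\sum_i\omega_i(S_i-S_{i-1})+O(\mathcal E_s)=\sum_i(\omega_i-\omega_{i+1})S_i+O(\mathcal E_s).$$

By (R3), $-Bg_i/(1-u)\le S_i\le a_tAg_i$. Summation by parts in (5) gives $\sum_i(\omega_i-\omega_{i+1})g_i=\psi_s+O(\mathcal E_s)$. The two-sided bound follows.

Now let $t=s+1$, so that $\psi_t\le e^{ud}\psi_s$. By (R2), $S_i=S_{i-1}$ for $i\ge j+2$. If $j<n$, then either $S_{j+1}=S_j$, or $g_j<\psi_t$ and hence $\omega_{j+1}\ge e^{-d}$. So replacing all of $\omega_1,\dots,\omega_n$ by 1 changes $\sum_i\omega_i(S_i-S_{i-1})$ by $O(d\psi_s)$. Thus $F(s,t)=S_n+O(\mathcal E_s)$.

By (R2), the part of $[y_s,y_t]$ after $Y_0$ contributes $a_t\psi_s(1+O(u))$ to $S_n$. The part before $Y_0$ contributes only if $y_s<Y_0-1/u$. Its contribution is then $O(1)$, which is $O(u^3N_s)$ because $N_s\ge e^{\kappa/u}$. □

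*The background.* Its mass is $m_0=e^{\kappa Y_0}/\kappa$. Its law depends on a vector $v$ of drifts, which we choose afterwards.

**Claim 5.** For $v\in[-2,2]^T$, put $\bar K_s=r(v_1+\dots+v_s)$. There is a law of $\xi$, continuous in $v$, such that whenever $\bar K_s\ge0$,

$$\mathbf E_0[w(\eta K_s)]=e^{-\eta\bar K_s}(1+O(r)),\qquad
\mathbf E_0[w(\eta K_s)\xi_t]=re^{-\eta\bar K_s}\big(v_t+\nu\,b(s,t)+O(r)\big).$$

Here $b(0,t)=0$, and for $s\ge1$:

- $b(s,s+1)\in[\frac14,\frac12]$, and $b(s,s+1)=\frac12$ if $\bar K_s\ge2$;
- $b(s,t)\in[-1,-\frac14]$ for $t\in\{1,s\}$;
- $b(s,t)=0$ for all other $t$.

*Proof.* Put $v_{T+1}=0$. Choose $\pi\in\{0,1\}$ and $U\in[0,1)$ uniformly and independently. Group the rounds after round $\pi$ into consecutive pairs, and let

$$G_t=2\lfloor(\bar K_t-\bar K_\pi)/2+U\rfloor .$$

Given $\pi$, we use random signs $\zeta_t$ that are independent of each other and of $U$.

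If $\pi=1$, let $\xi_1=\zeta_1$, with mean $rv_1$. For a pair $(t,t+1)$, the difference $G_{t+1}-G_{t-1}$ is $0$ or $\pm2$, and it is nonzero with probability $r|v_t+v_{t+1}|/2$. If it is nonzero, let both $\xi_t$ and $\xi_{t+1}$ equal its sign. Otherwise let $(\xi_t,\xi_{t+1})=(\zeta_t,-\zeta_t)$, where

$$\mathbf E[\zeta_t]=\frac{r(v_t-v_{t+1})}{2-r|v_t+v_{t+1}|}.$$

This law is continuous in $v$. It satisfies $\mathbf E_0[\xi_t]=rv_t$ and $|K_s-\bar K_s|\le5$. For $\bar K_s\ge0$ we therefore have

$$w(\eta K_s)=e^{-\eta\bar K_s}\big(1-\eta(K_s^+-\bar K_s)+O(r^2)\big).$$

Since $\eta=\nu r+O(r^3)$, it suffices to compute $-\mathbf E_0[(K_s^+-\bar K_s)\xi_t]$ up to $O(r)$. For $s=0$ it is zero, so let $s\ge1$.

By changes on an event of probability $O(r)$, we may assume three things: the at most three signs involved are fair, the pairs containing $s$ and $t$ have the form $(\zeta,-\zeta)$, and

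$$K_s=G+\pi\zeta_1+\iota\zeta_s,\qquad G=2\lfloor\bar K_s/2+U\rfloor\ge0 .$$

Here $\iota=1$ if a pair starts at $s$, and $\iota=0$ otherwise. In this simplified model $\mathbf E[\xi_t]=0$, and we define $b(s,t)=-\mathbf E[K_s^+\xi_t]$.

Fix $\pi$. Then $\xi_t=\pm\zeta$ for one of the signs $\zeta$. If $\zeta$ does not occur in $K_s$, then $\mathbf E[K_s^+\zeta]=0$. If it does, write $K_s=K'+\zeta$. Given $K'$, the mean of $K_s^+\zeta$ is $0$, $\frac12$ or $1$ according as $K'$ is negative, zero or positive. Now $K'$ is either $G$ or $G$ plus a fair sign. So $\mathbf E[K_s^+\zeta]\in[\frac12,1]$, and it equals 1 if $\bar K_s\ge2$.

For $t=s+1$, the sign occurs in $K_s$ for exactly one value of $\pi$, and then $\xi_t=-\zeta_s$. For $t\in\{1,s\}$, it occurs for at least one value of $\pi$, and then $\xi_t=\zeta_t$. For all other $t$ it does not occur. Averaging over $\pi$ proves the claim. □

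*Choosing the drifts.* Put

$$\Gamma(s,t)=\mathrm{adv}_{D_{s+1}}(h_t)/\gamma,\qquad C_s=m_0e^{-\eta\bar K_s},$$

where $\bar K_s$ now refers to the background. Suppose that $\bar K_s\ge0$ and $\frac12\le\kappa C_s/N_s\le2$. Then $rC_s=O(\mathcal E_s)$, and Claims 4 and 5 give

$$\Gamma(s,t)=v_t+\nu\,b(s,t)+\frac{F(s,t)+O(\mathcal E_s)}{C_s}.\tag{6}$$

**Claim 6.** There is a vector $v$ such that, for all $s$ and $t$,

$$\Gamma(t-1,t)=1,\qquad\bar K_s\ge\min(2,sr/3),\qquad C_s=(1+O(u))N_s/\kappa,$$

and

$$v_t=1-\nu\,b(t-1,t)-\kappa a_t+O(u).\tag{7}$$

*Proof.* Map each $v_t$ to the point of $[-2,2]$ nearest to $v_t+1-\Gamma(t-1,t)$. This is a continuous map of the cube to itself, so by Brouwer's theorem it has a fixed point $v$. At this point $\Gamma(t-1,t)$ equals 1 if $|v_t|<2$. It is at most 1 if $v_t=2$, and at least 1 if $v_t=-2$.

We prove the following by induction on $s$:

$$\Gamma(t-1,t)=1\ \text{ for }t\le s,\qquad\bar K_s\ge\min(2,sr/3),\qquad\tfrac12\le\kappa C_s/N_s\le2 .\tag{8}$$

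This is clear for $s=0$. Assume it for $0,\dots,s$.

We first derive the sharper estimate of $C_s$. Let $i<s$. We have $C_{i+1}=C_ie^{-dv_{i+1}}$, and $b(i,i+1)=\frac12$ once $i\ge6/r$. So (6) and Claim 4 give

$$C_{i+1}=(1-\kappa d)C_i+d\,a_{i+1}\psi_i+O(d\,\mathcal E_i),$$

with an additional error $O(dN_i)$ when $i<6/r$.

The sequence $N_i/\kappa$ has the same initial value and satisfies the same recursion. Indeed, $N'=-\kappa N$ before $Y_0$, while after $Y_0$ we have $N=\psi$ and $|N'|\le u\psi$ almost everywhere. Therefore

$$\Big|C_s-\frac{N_s}\kappa\Big|=O(d)\sum_{i<s}e^{-\kappa(y_s-y_i)}\big(u\psi_i+u^3N_i\mathbf 1[y_i<Y_0]+N_i\mathbf 1[i<6/r]\big).$$

Now use $\psi_i\le e^{u(y_s-y_i)}\psi_s$ and $e^{-\kappa(y_s-y_i)}N_i\le N_s$. The three terms contribute $O(u\psi_s)$, $O(u^3Y_0N_s)$ and $O(rN_s)$. Thus $C_s=(1+O(u))N_s/\kappa$. The constant was derived from (8) alone, so it does not grow with $s$.

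Next let $t=s+1\le T$. If $a_t>0$, then $N_s=(1+O(d))\psi_s$. So in all cases (6) becomes

$$\Gamma(s,t)=v_t+\nu\,b(s,t)+\kappa a_t+O(u),\qquad\text{where }0\le\nu\,b(s,t)+\kappa a_t\le1 .$$

This excludes $v_t=\pm2$. Hence $\Gamma(s,t)=1$, and (7) holds.

In one round $C$ and $N$ change by factors $1+O(d)$, which gives the last part of (8) for $t$. If $a_t=0$, then (7) gives $v_t\ge1/3$. If $a_t>0$, then

$$\eta\bar K_t=\ln(m_0/C_t)\ge\kappa Y_0-\ln(2eBY_0)\ge1,$$

so $\bar K_t\ge2$. In both cases the middle part of (8) holds for $t$. □

*Checking the selection.* By Claim 6, each $h_t$ has advantage exactly $\gamma$ in its own round. We must bound its advantage in the other rounds.

If $a_t>0$, then $t-1\ge6/r$, and (7) gives $v_t=\kappa(1-a_t)+O(u)$. If $a_t=0$ and $t\ge2$, it gives $\kappa-O(u)\le v_t\le1-\nu/4+O(u)$. Also $v_1=1+O(u)$. Hence, by Claim 5, for every $t\ne s+1$,

$$v_t+\nu\,b(s,t)\le(1-a_t)(1-\nu/4)+O(u),$$

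and the left side is at least $-O(u)$ unless $t=s$. By (6), Claim 4 and $\psi_s\le N_s$, we obtain

$$\Gamma(s,t)\le\max(1-\nu/4,\ \kappa A)+O(u)<\frac1{1-\sigma}\qquad(t\ne s+1).$$

So $h_1,\dots,h_T$ form a steady $\gamma$-run, and for $\sigma=0$ each selected hypothesis is the unique best.

In the same way, $\Gamma(s,t)\ge-\kappa B-O(u)$ for $t\ne s$. We also have $\Gamma(s,s)\ge0$. This is because round $s$ multiplies the weight on which $h_s$ is correct by at least $e^{-\eta}$ and the rest by at most $e^\eta$, while $e^{2\eta}\le(1+r)/(1-r)$. So if $B<1/\theta$, every negation has advantage less than $\gamma/(1-\sigma)$ in every round, and we may add all negations to $H$.

*The curve.* The total mass is $m_0+O(ug_n)=(1+O(u))m_0$. Property 2 now follows from Claims 4, 5 and 6.

For property 3, fix $s$ and consider the reservoir $j$ from the proof of Claim 4. Its mass is at least $u^2\psi_s$. On it, $K_s$ has mean at most 0 and takes at most two integer values, which differ by 2. So $K_s\le0$ with probability at least $\frac12$. The label is uniform and independent of $\xi$, so the vote errs on at least half of this event. The total mass is at most $2m_0\le4e^{\kappa Y_0}$, and property 3 follows. □

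## 4 Boosting with Few Tests

We now show that no schedule of tests does essentially better than the one in Theorem 1.

**Theorem 3.** For every $\delta>0$ there are $c,\gamma_0>0$, depending only on $\sigma,\nu,\delta$, such that the following holds for each $\alpha\in\{0,\theta\}$. Let $0<\gamma\le\gamma_0$ and $\tau=\gamma^2T\ge1$, and let $\mathcal T\subseteq\{1,\dots,T\}$ have $k\ge1$ elements. Then there is a steady $\gamma$-run with

$$\rho_t\ge c\,\tau^{-\alpha-\theta-\delta}\,\min(k,\tau)^{-(1-\theta)}\qquad\text{for all }t\in\mathcal T .$$

Its class is symmetric if $\alpha=\theta$, and it contains a hypothesis of advantage at least $\gamma/2$ under every distribution. If $\sigma=0$, the run selects the unique best hypothesis in every round.

By Theorem 2, we only need a curve that is large at the test rounds and has a small integral. Condition (A) says that $\psi$ is a one-sided $A_1$ weight [Saw86]. Coifman and Rochberg [CR80] obtained $A_1$ weights as powers of maximal functions. We need a one-sided version with an explicit constant, so we include the proof.

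**Lemma 1.** Let $\chi:\mathbb R\to(0,\infty)$ be continuous and integrable, and let it tend to 0 at $\pm\infty$. Put $M(y)=\sup_{a>0}\frac1a\int_y^{y+a}\chi$. For $0<\theta'<1$ and any interval $I=[y,y']$,

$$\int_IM^{1-\theta'}\le\frac{|I|}{\theta'}\,M(y)^{1-\theta'}
\qquad\text{and}\qquad
\int_IM^{1-\theta'}\le\frac{|I|^{\theta'}}{\theta'}\Big(\int_{\mathbb R}\chi\Big)^{1-\theta'}.$$

**Proof.** For $g>0$, the set $E_g=\{M>g\}$ is bounded and open. By the rising sun lemma [Rie32], $\chi$ has average exactly $g$ on each of its components.

Suppose that, for some $a>0$, we have $|E_g\cap I|\le a|I|/g$ for all $g>a$. Then

$$\frac1{|I|}\int_IM^{1-\theta'}\le a^{1-\theta'}+\int_a^\infty(1-\theta')g^{-\theta'}\,\frac ag\,dg=\frac{a^{1-\theta'}}{\theta'} .$$

Since $g|E_g|\le\int_{\mathbb R}\chi$, we may take $a=\int_{\mathbb R}\chi/|I|$. This gives the second bound.

For the first bound, take $a=M(y)$ and $g>a$, so that $y\notin E_g$. If $y'\notin E_g$, then $E_g\cap I$ is a union of components, and $g|E_g\cap I|\le\int_I\chi\le a|I|$. If $y'\in E_g$, move $y'$ to the right end of its component. This can only increase the density of $E_g$ in $I$, so the same density bound holds. □

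**Proof of Theorem 3.** We may assume $\delta\le1-\theta$. Put $\theta'=\theta+\delta/2$ and $\alpha'=\alpha+\delta/2$. We apply Theorem 2 with $A=1/\theta'$, $B=1/\alpha'$, a fixed small $u$, and $\gamma_0=u^3/2$. Note that $B<1/\theta$ when $\alpha=\theta$. If $y_T<Y_0+1$, we use the least longer horizon that the theorem allows. In either case $1\le Y=O(\tau)$, where constants may now depend on $\delta$.

Let $\chi(y)=\max_{t\in\mathcal T}e^{-u|y-y_t|}$, and let $M$ be as in Lemma 1. Then $\int_{\mathbb R}\chi\le2k/u$, $M\le1$, and $M(y_t)=1$ for $t\in\mathcal T$. Like $\ln\chi$, the function $\ln M$ is $u$-Lipschitz. On $[Y_0,Y]$, define

$$\tilde\psi(y)=y^{-1-\alpha'}+Q\,M(y)^{1-\theta'},\qquad
Q=\frac{\theta'}{\alpha'}\,Y^{-\alpha'-\theta'}\Big(\frac u{2k}\Big)^{1-\theta'}.$$

Both terms have $u$-Lipschitz logarithms, since $(1+\alpha')/Y_0\le u$. Hence so does their sum. The first term satisfies (A) because it decreases, and the second satisfies (A) by Lemma 1.

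Lemma 1 also shows that the second term has integral at most $Y^{-\alpha'}/\alpha'$. Hence

$$\int_y^Y\tilde\psi\le\frac{y^{-\alpha'}-Y^{-\alpha'}}{\alpha'}+\frac{Y^{-\alpha'}}{\alpha'}\le By\,\tilde\psi(y),$$

which is (B).

So Theorem 2 applies to $\psi=\tilde\psi/\tilde\psi(Y_0)$, and $\tilde\psi(Y_0)\le1+1/\alpha'$. Let $t\in\mathcal T$. If $y_t<Y_0$, property 3 gives $\rho_t=\Omega(1)$. Otherwise it gives

$$\rho_t=\Omega\big(\max(Y^{-1-\alpha'},Q)\big)=\Omega\big(\max(\tau^{-1-\alpha-\delta},\ \tau^{-\alpha-\theta-\delta}k^{-(1-\theta)})\big),$$

which is the required bound. □

Let us read off some consequences for exact estimates, that is, for $\nu=1$.

First take $\sigma=0$ and $\mathcal T=\{T\}$. By Theorem 1, the run of Theorem 3 reaches error $O(\tau^{-1-\alpha})$ at some round. Its error at round $T$ is larger by a factor $\Omega(\tau^{1/2-\delta})$. Thus even exhaustive selection does not prevent a relapse.

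Next, suppose that the number of rounds is fixed in advance and $H$ is arbitrary. Exact selection then needs about $\gamma^{-2}\epsilon^{-2}$ rounds in the worst case, whereas $\sigma=1/2$ needs about $\gamma^{-2}\epsilon^{-4}$. As $\sigma\to1$ the exponent is unbounded, although every advantage equals $\gamma$. So if we assume only that the advantages are at least $\gamma$, no number of rounds polynomial in $1/\epsilon$ and $1/\gamma$ can replace the stopping test.

Finally, take $\mathcal T=\{1,\dots,T\}$. Even with a test in every round, the number of rounds is polynomial in $1/\epsilon$ in the worst case. The logarithmic bound suggested in [Wat99] therefore does not hold.

Our results have some limitations. The lower bounds lose a factor $\tau^\delta$, require $\gamma$ to be small in terms of $\delta$, and use a class that grows with $T$. For $\sigma>0$ they concern the worst selection allowed by the guarantee of **AdaSelect**, and its actual random choices may be better. They also concern tests scheduled in advance, and not tests triggered by a slow filter, which [Wat99] mentions as an option. The exact exponents for a fixed value of $\gamma$ are not determined here.
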